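\documentclass[letterpaper,12pt,notitlepage]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nul}{\varnothing}

\begin{document}

\title{\textbf{When to Waive a Test?}\\[4pt]
\large A Short Proof of the Optimal Evidence Requests\\ under Intermediate Testing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-maker who depends on a biased agent for costly evidence must choose which early reports excuse him from a later test. Espitia and Mu\~noz-Rodr\'iguez (2026) answer this question for deterministic mechanisms without transfers, in a two-period, binary-state model in which both parties have intermediate testing costs. This note gives a short, self-contained proof of their characterization. A fixed simple mechanism loses less than the cost of one test. That fact and one small table of losses leave a single possible improvement, and one deviation by the agent decides whether it is feasible. No revelation principle or constrained program is needed. The proof also settles uniqueness and shows that the boundary case of the original statement needs an incentive condition.
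\end{abstract}

\section{Introduction}
\label{sec:intro}

Evidence about a changing situation loses value with age, and renewing it is expensive. A transplant authority, for example, would like recent laboratory results from each candidate, but it bears part of the cost of every test it orders. The candidate has his own interests. He may take tests that nobody ordered and submit only those that raise his priority.

\citet{EM}, henceforth EM, study this conflict in a two-period model with a binary state, a binary decision, and deterministic mechanisms without transfers. Their main result (Proposition 4) identifies the optimal mechanism when testing costs are intermediate for both parties. No test is requested in the first period. A second-period test is requested after silence, and is not requested after an unfavorable report. After a favorable report, the principal either requests a test or approves the agent outright. Outright approval is optimal when tests are costly enough for her and he is not tempted to test early in order to obtain it.

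This note proves that result by a shorter route, in three steps. First, the rules that the agent can face in the second period are sorted into three classes: those that approve him after silence (\emph{waivers}), the one that approves him only on favorable evidence (the \emph{screen}), and all others. One table records the principal's losses from each class. Second, using the screen after every report is shown to lose less than the cost of one test. Hence no optimal mechanism induces an early test, and every optimal mechanism applies the screen after silence. Third, the table shows that the only way to do better is to grant a waiver after favorable news. Since the agent can always hide bad news, the condition under which such a waiver provokes early testing holds however the principal treats bad reports.

The argument in EM passes through a revelation principle, a program with seven families of constraints, and an auxiliary lemma on the history without a report. It then repairs the violated constraints one at a time and treats first-period testing separately. The proof here needs none of these steps, because it bounds the loss of an arbitrary mechanism against the agent's best response. It covers the whole parameter region of their proposition and all the mechanisms they allow, and it determines all incentive compatible optima.

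One clause of the original statement must be qualified. At the cost that makes the principal indifferent between testing and approving, EM state that both of their mechanisms are optimal. This holds only if the agent is not tempted to test early, a condition that appears in their proof but not in that clause. Section \ref{sec:discussion} gives an example in which the unqualified clause fails.

\subsection{Related literature}

The note draws on two lines of work: the timing of evidence, and mechanism design with verifiable information.

In the first, the closest work is EM, whose proof is the only earlier one I know. The model, the two candidate mechanisms, and both thresholds are theirs. So is the deviation used below, in which the agent tests early, hides bad news, and skips the later test (their Definition 2 and Proposition 2). They evaluate it against their baseline mechanism, whereas here it is applied to every mechanism that could beat the screen. The ability of an informed agent to pose as an uninformed one goes back to \citet{Dye}. \citet{KZ} also study evidence about an evolving binary state, but with exogenous arrival and no commitment.

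In the second, \citet{BW} and \citet{DS} give conditions under which attention can be restricted to mechanisms that elicit all available evidence, and EM build on the latter. \citet{BDL} develop tools for settings in which the agent acquires evidence. The approach here is closer to \citet{GR}, who describe a rule by the statements it accepts and count the listener's mistakes against a best-responding speaker. I borrow that point of view. No result from any of these papers is used in the proofs.

\section{Model}
\label{sec:model}

The setting is that of EM.

\paragraph{Preliminaries} A principal $P$ (she) faces an agent $A$ (he) in periods $t=1,2$. The state $\omega_t\in\{0,1\}$ is hidden. Initially $\Pr[\omega_1=1]=\mu_0\in(0,1)$. Whatever its value, the state persists with probability $\rho\in(1/2,1)$ and switches with probability $q:=1-\rho$. After the second period, $P$ chooses an assignment $x\in\{0,1\}$.

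\paragraph{Information acquisition and transmission} In period $t$, $A$ privately decides whether to test, $e_t\in\{0,1\}$. A test shows him $\omega_t$. Without one, he sees $\omega_t$ with probability $\pi\in(0,1)$, independently of everything else. He then sends a report $r_t$. Silence, $r_t=\nul$, is always available, and $r_t=\omega_t$ is available if he has seen $\omega_t$.

\paragraph{Payoffs} A test costs $c>0$ to $A$ and $k>0$ to $P$. The agent maximizes the expectation of $x-c(e_1+e_2)$. The principal maximizes that of $\one[x=\omega_2]-k(e_1+e_2)$. Equivalently, she minimizes the \emph{loss}
\[
L:=\Pr[x\neq\omega_2]+k\,\E[e_1+e_2].
\]
The \emph{effective costs} are $\kappa:=k/(1-\pi)$ and $\gamma:=c/(1-\pi)$.

\paragraph{Types} The agent's \emph{type} $\theta\in\{0,\nul,1\}$ is what he has seen in the first period, with $\nul$ standing for nothing. Type $\theta$ assigns probability $p_\theta$ to $\omega_2=1$, where
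\[
p_0=q\quad<\quad p_\nul=\mu_0\rho+(1-\mu_0)q\quad<\quad p_1=\rho .
\]
EM write $\mu_2(\nul)$ for $p_\nul$. The following restates their Assumptions 2 and 3.

\begin{assumption}[Intermediate testing costs]
\label{as:costs}
$q<\kappa\leq\min\{p_\nul,1-p_\nul\}$ and $q<\gamma\leq p_\nul$.
\end{assumption}

\subsection{Mechanisms}

The principal commits to a deterministic mechanism $m=(\sigma,\hat x)$. The \emph{testing policy} consists of recommendations $\sigma_1\in\{0,1\}$ and $\sigma_2(r_1)\in\{0,1\}$. The \emph{assignment policy} specifies $\hat x(r_1,r_2)\in\{0,1\}$ for each pair of reports. The agent best responds. When indifferent, he follows the recommendation and discloses what he has seen. Thus $\sigma$ affects his behavior only by breaking ties.

Write $L(m)$ for the resulting loss. A mechanism is \emph{optimal} if it minimizes $L$ over the finite set of all mechanisms.

\section{Optimal mechanisms}
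\label{sec:optimal}

\subsection{Incentive compatibility}

As in EM, a mechanism is \emph{incentive compatible} (IC) if $A$ follows its recommendations and discloses all his evidence on the path of play, and $\sigma_2(r_1)=1$ implies $\hat x(r_1,\nul)=0$. The search for an optimum will not be restricted to such mechanisms.

A first-period report matters to $A$ only through the \emph{rule} $y=\hat x(r_1,\cdot)$ that he then faces.

\begin{definition}[Waivers and the screen]
A rule $y$ is a \emph{waiver} if $y(\nul)=1$. It is the \emph{screen} if $y(r_2)=\one[r_2=1]$.
\end{definition}

Continuation payoffs and losses are conditional on $A$'s type and exclude the cost of a first-period test.

\begin{lemma}[The second period]
\label{lem:table}
Let Assumption \ref{as:costs} hold. Under a waiver, every type gets $1$ and does not test. Under the screen, type $0$ gets $\pi q$ and does not test, while types $\theta\in\{\nul,1\}$ get $p_\theta-c$ and test. The principal's continuation losses are as follows.
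\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
 & \text{type }0 & \text{type }\nul & \text{type }1\\ \hline
\text{screen} & (1-\pi)q & k & k\\
\text{waiver} & \rho & \geq\kappa & q\\
\text{any other rule} & \geq q & \geq\kappa & >k
\end{array}
\]
There is one exception. If $\gamma=p_\nul$ and $\sigma_2(\nul)=0$, type $\nul$ does not test under the screen. His payoff is unchanged, and the loss is $(1-\pi)p_\nul\geq k$.
\end{lemma}

Now consider the first period. Let $u_\theta$ be type $\theta$'s continuation payoff when he reports optimally, and let $\ell_\theta$ be $P$'s continuation loss. An early test costs $c=(1-\pi)\gamma$ and raises the probability of seeing $\omega_1$ by $1-\pi$. Therefore $A$ is willing to forgo it if and only if
\begin{equation}
\label{eq:G}
G:=\mu_0u_1+(1-\mu_0)u_0-u_\nul\leq\gamma .
\end{equation}
If he does forgo it, then
\begin{equation}
\label{eq:L}
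L=\pi\mu_0\,\ell_1+\pi(1-\mu_0)\,\ell_0+(1-\pi)\,\ell_\nul .
\end{equation}

\subsection{The optimal mechanism}

There are two candidates, both with $\sigma_1=0$. The first uses the screen after every report:\footnote{Its testing policy is the one EM call $\sigma^{RD1}$.}
\[
m^S:\qquad \sigma_2(r_1)=\one[r_1\neq0],\qquad \hat x(r_1,r_2)=\one[r_2=1].
\]
The second grants a waiver after a favorable report:
\[
m^W:\qquad \sigma_2(r_1)=\one[r_1=\nul],\qquad \hat x(r_1,r_2)=\one[r_1=1]+\one[r_1\neq1]\,\one[r_2=1].
\]
The choice between them depends on the thresholds
\[
\bar\kappa:=\frac{q}{1-\pi},\qquad
\bar\gamma:=\frac{q\,[\mu_0-(1-\mu_0)(1-\pi)]}{\pi}.
\]

\begin{proposition}[EM, Proposition 4]
\label{prop:main}
Let Assumption \ref{as:costs} hold.
\begin{itemize}
\item If $\kappa>\bar\kappa$ and $\gamma\geq\bar\gamma$, then $m^W$ is optimal.
\item If $\kappa<\bar\kappa$ or $\gamma<\bar\gamma$, then $m^S$ is optimal.
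\item In the remaining case, $\kappa=\bar\kappa$ and $\gamma\geq\bar\gamma$, both are optimal.
\end{itemize}
In each case the mechanisms named are IC. They are the only optimal IC mechanisms, except that $\sigma_2(\nul)$ may also be set to $0$ when $\gamma=\kappa=p_\nul$.
\end{proposition}

The intuition can be read from the table. The screen is best for $P$ in the first two columns. In the third, a waiver replaces the cost $k$ of a test with the probability $q$ of a mistake, which is a gain exactly when $\kappa>\bar\kappa$. But a waiver also rewards early testing, and $P$ cannot offset the reward by punishing bad news, because type $0$ can stay silent and face the screen. Nor can she afford to change the rule that follows silence, or to tolerate the early test. Either would make her loss at least $k$, which exceeds the loss from $m^S$. The complete proof is in Appendix \ref{app:proofs}.

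\section{Discussion}
\label{sec:discussion}

Two points about the original formulation can be seen in one example. Let $\rho=0.9$, $\mu_0=0.75$, $\pi=0.2$, and $\gamma=0.26$. Then $p_\nul=0.7$, $c=0.208$, $\bar\kappa=0.125$, and $\bar\gamma=0.275>\gamma$. Assumption \ref{as:costs} holds for all $\kappa\in(0.1,0.3]$.

\paragraph{The boundary case} The third clause in EM assumes only $\kappa=\bar\kappa$. Take $\kappa=0.125$. Since $\gamma<\bar\gamma$, Step 1 of the proof shows that $A$ tests early under $m^W$, so $L(m^W)\geq k>L(m^S)$. The condition $\gamma\geq\bar\gamma$ therefore cannot be dropped from that clause. When it fails, the second clause applies.

\paragraph{Joint deviations} Proposition \ref{prop:main} concerns an agent who optimizes over entire strategies, as in EM's model and their definition of IC. The program displayed in their Section 5.2 is weaker if read literally, since it values concealment as though the agent then obeyed $\sigma_2(\nul)$.

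The difference matters. Take $\kappa=0.3$, and modify $m^W$ so that $x=0$ whenever $r_1=0$. The second-period constraints hold, and type $1$ discloses. A type $0$ who concealed and then obeyed would get $q-c<0$, so the displayed disclosure constraint holds too. The displayed first-period obedience constraint reads $\mu_0-(p_\nul-c)=0.258\leq\gamma$, and it also holds. The apparent loss is $\pi q+(1-\pi)k=0.212$, below $L(m^S)=0.232$. In the game, however, type $0$ conceals and skips the test, which earns him $\pi q$. Then $G=0.263>\gamma$, and $A$ tests early. The bound $u_0\geq\pi q$ in Step 2 of the proof is what excludes mechanisms of this kind.

\section{Conclusions}

For deterministic mechanisms in the two-period model with intermediate testing costs, the design problem reduces to whether favorable early evidence should earn a waiver. The reduction works because one simple mechanism already loses less than the cost of a test. The classification of rules relies on binary, deterministic assignments, and the argument makes no claim about random mechanisms or longer horizons.

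\begin{thebibliography}{9}

\bibitem[Ben-Porath et al.(2026)]{BDL}
Ben-Porath, E., E. Dekel, and B. L. Lipman (2026). Mechanism design for acquisition of/stochastic evidence. \emph{Theoretical Economics} 21, 99--131.

\bibitem[Bull and Watson(2007)]{BW}
Bull, J. and J. Watson (2007). Hard evidence and mechanism design. \emph{Games and Economic Behavior} 58, 75--93.

\bibitem[Deneckere and Severinov(2008)]{DS}
Deneckere, R. and S. Severinov (2008). Mechanism design with partial state verifiability. \emph{Games and Economic Behavior} 64, 487--513.

\bibitem[Dye(1985)]{Dye}
Dye, R. A. (1985). Disclosure of nonproprietary information. \emph{Journal of Accounting Research} 23, 123--145.

\bibitem[Espitia and Mu\~noz-Rodr\'iguez(2026)]{EM}
Espitia, A. and E. Mu\~noz-Rodr\'iguez (2026). When to request evidence? arXiv:2602.13879.

\bibitem[Glazer and Rubinstein(2006)]{GR}
Glazer, J. and A. Rubinstein (2006). A study in the pragmatics of persuasion: A game theoretical approach. \emph{Theoretical Economics} 1, 395--410.

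\bibitem[Kolb and Zhou(2026)]{KZ}
Kolb, A. and B. Zhou (2026). Dynamic disclosure with(out) timestamps. arXiv:2609.25485.

\end{thebibliography}

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:table}]
Let $p$ be $A$'s belief that $\omega_2=1$.

Under a waiver, silence secures $x=1$ for free. So $A$ does not test, $x=1$ surely, and the loss is $1-p$.

Under the screen, $x=1$ exactly when $A$ sees that $\omega_2=1$. Testing gives him $p-c$, with loss $k$. Not testing gives him $\pi p$, with loss $(1-\pi)p$. His gain from testing is $(1-\pi)(p-\gamma)$, and $p_0<\gamma\leq p_\nul<p_1$. The only possible tie is the stated exception.

Any other rule has $y(\nul)=0$ and either $y(1)=0$ or $y(0)=y(1)=1$. In the first case $x=0$ whenever $\omega_2=1$, so the loss is at least $p$. In the second case $A$ tests, because $\gamma<1$ means $1-c>\pi$. Then $x=1$ surely, and the loss is $1-p+k$.

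The table follows by substituting $p=q,\ p_\nul,\ \rho$ and using $k<\kappa\leq\min\{p_\nul,1-p_\nul\}<\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let
\[
\Lambda(z):=\pi\mu_0\,z+\pi(1-\mu_0)(1-\pi)q+(1-\pi)k .
\]
This is \eqref{eq:L} with $\ell_1=z$, $\ell_0=(1-\pi)q$, and $\ell_\nul=k$. Since $(1-\pi)q<k$, we have $\Lambda(k)<k$.

\medskip\noindent\emph{Step 1: the candidates.}
Under $m^S$ and $m^W$, disclosure never hurts $A$ in either period, so he discloses. By Lemma \ref{lem:table}, he follows $\sigma_2$, and $u_0=\pi q$ and $u_\nul=p_\nul-c$. Silence after a requested test yields $x=0$. It remains to check \eqref{eq:G}.

Under $m^S$, $u_1=\rho-c$, so $G=(1-\mu_0)[c-(1-\pi)q]<c<\gamma$. Hence $m^S$ is IC and $L(m^S)=\Lambda(k)$. Under $m^W$, $u_1=1$, so
\begin{equation}
\label{eq:GW}
G=\mu_0+(1-\mu_0)\pi q-(p_\nul-c)=c+\pi\bar\gamma=\gamma+\pi(\bar\gamma-\gamma).
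\end{equation}
Hence $m^W$ is IC if and only if $\gamma\geq\bar\gamma$, and in that case $L(m^W)=\Lambda(q)$.

\medskip\noindent\emph{Step 2: nothing does better.}
Let $m$ be any optimal mechanism, IC or not. Then $L(m)\leq\Lambda(k)<k$. It follows that $A$ does not test in the first period, since that alone costs $k$. It also follows that the rule after $r_1=\nul$ is the screen, since otherwise type $\nul$ alone contributes at least $(1-\pi)\kappa=k$ to \eqref{eq:L}. By Lemma \ref{lem:table}, $\ell_0\geq(1-\pi)q$ and $\ell_\nul\geq k$, so
\begin{equation}
\label{eq:bound}
L(m)\geq\Lambda(\ell_1).
\end{equation}
In particular $\ell_1\leq k$, so the report chosen by type $1$ leads to the screen or to a waiver.
\begin{itemize}
\item If it leads to the screen, then $L(m)\geq\Lambda(k)=L(m^S)$.
\item If it leads to a waiver, then $u_1=1$ and $u_\nul=p_\nul-c$. Also $u_0\geq\pi q$, because type $0$ can stay silent and face the screen. Thus $G$ is at least its value in \eqref{eq:GW}, and \eqref{eq:G} forces $\gamma\geq\bar\gamma$. Therefore $m^W$ is IC and $L(m)\geq\Lambda(q)=L(m^W)$.
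\end{itemize}
The minimal loss is thus $\Lambda(k)$ if $\gamma<\bar\gamma$, and $\min\{\Lambda(k),\Lambda(q)\}$ if $\gamma\geq\bar\gamma$. Since $\Lambda$ is strictly increasing and $k-q=(1-\pi)(\kappa-\bar\kappa)$, the three clauses follow.

\medskip\noindent\emph{Step 3: uniqueness.}
By Step 2, any optimal $m$ treats type $1$ as an optimal candidate does and satisfies \eqref{eq:bound} with equality. Equality requires that type $0$ face the screen and that $\ell_\nul=k$. If $m$ is also IC, each type $\theta$ reports $\theta$, and full disclosure makes a waiver identically $1$. So $\hat x$ is that candidate's assignment policy. Obedience and Lemma \ref{lem:table} then determine $\sigma$, apart from the lemma's exception. There the change to $\sigma_2(\nul)=0$ preserves IC, as it leaves every $u_\theta$ unchanged, and it keeps $\ell_\nul=k$ exactly when $\kappa=p_\nul$.
\end{proof}

\end{document}
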